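\documentclass{svjour3}
\smartqed
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eoproof}{\hfill$\square$}

\begin{document}

\title{A Short Convergence Proof for Sequential Convex Programming with DC Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Tran Dinh and Diehl for sequential convex programming with DC constraints. The proof passes to the limit in one inequality between function values. It needs no quantitative descent estimate and no constraint qualification, and strict convexity can replace strong convexity throughout. Two assertions of the original theorem are false when taken literally. We give counterexamples to these two, prove corrected versions, and prove all the other assertions at full strength.
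\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f$, $u_i$, $v_i:\R^n\to\R$ $(i=1,\dots,m)$ be convex functions, not necessarily differentiable, and let $\Omega\subseteq\R^n$ be nonempty, closed and convex. Consider the problem with DC (difference of convex) constraints
\begin{equation}\label{eq:P}
\left\{\begin{array}{cl}
\displaystyle\min_{x\in\Omega} & f(x)\\
\textrm{s.t.} & g(x):=u(x)-v(x)\leq 0,
\end{array}\right.\tag{P}
\end{equation}
and call its feasible set $D$. Sequential convex programming (SCP) linearizes $v$ at the current point $x^k$. The resulting convex problem supplies a solution $x^{k+1}$ and a multiplier $\lambda^{k+1}$.

The main result of Tran Dinh and Diehl \cite[Theorem 2]{TD} assumes that $f$ is bounded below on $D$ and that $\{(x^k,\lambda^k)\}$ is bounded. It makes the following assertions.
\begin{itemize}
\item[(A1)] If $f$ is strongly convex, then $\norm{x^{k+1}-x^k}\to0$ and all accumulation points of $\{(x^k,\lambda^k)\}$ are KKT points.
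\item[(A2)] If $u_i$ is strongly convex, then $\lambda_i^{k+1}\norm{x^{k+1}-x^k}^2\to0$ and all accumulation points $(x^*,\lambda^*)$ with $\lambda_i^*>0$ are KKT points.
\item[(A3)] If $v_i$ is strongly convex, then $\lambda_i^{k+1}\norm{x^k-x^{k-1}}^2\to0$ and all accumulation points $(x^*,\lambda^*)$ with $\lambda_i^*>0$ are KKT points.
\item[(A4)] If there are finitely many KKT points, then $\{(x^k,\lambda^k)\}$ converges to one of them.
\end{itemize}

We prove (A1), (A2) and the limit in (A3) under weaker hypotheses. The other two claims need a correction. The KKT claim in (A3) is false (Section~\ref{ex:1}). It becomes true, with no assumption on $v_i$ or $\lambda_i^*$, when $x^k$ is paired with $\lambda^{k+1}$. Assertion (A4) is false if it is read on its own (Section~\ref{ex:2}). We prove it under the hypotheses of any one of (A1)--(A3), where those of (A2) and (A3) include an accumulation point with $\lambda_i^*>0$. We also prove it as it stands whenever $v$ is differentiable.

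\subsection{Earlier convergence proofs}
For differentiable data the algorithm appears in \cite{Smola}, and it was analysed in \cite{SL} by means of Zangwill's theory of closed maps \cite{Zangwill}. For nonsmooth data there are two common routes.

The first, taken in \cite{TD}, bounds $f(x^k)-f(x^{k+1})$ from below by a weighted sum of squared step lengths. It then sums these bounds and takes limits in the subdifferential inclusions of the subproblems. For (A4), the reader of \cite{TD} is referred to a technique of Ostrowski \cite{Ostrowski}. Descent estimates of this kind also underlie later analyses of related methods \cite{LZY,Niu,YPL}.

The second route, taken by Lu \cite[Theorem 3.4]{Lu} and, for cone constraints, by Dolgopolik \cite{Dolgopolik}, takes limits in the subproblems themselves. It needs no strong convexity. However, the feasible sets move with $k$, and they are controlled through a Slater condition at the limit and an error bound or stability theorem. The conclusion concerns $x^k$ and not the computed multipliers.

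There is also a short argument of Yurtsever and Sra \cite{YS}, which gives an $O(1/k)$ bound on a stationarity gap. It does not address limits of primal--dual pairs.

\subsection{Limits in the Lagrangian inequality}
We write the optimality condition of a subproblem in the saddle point form of Kuhn and Tucker \cite{KT}. This is an inequality between continuous functions on the \emph{fixed} set $\Omega$, so it holds in the limit. There the old and the new iterate minimize the same convex function, and the theorem can be read off. This removes the descent estimate, the summation and the limits of inclusions from the first route, and the stability theory from the second.

The ingredients are classical. Taking limits in the minimality inequality of a surrogate is the usual argument for majorization methods on a fixed feasible set, see e.g.\ \cite{RHL}; we apply it to the Lagrangian. Compactness arguments for vanishing step lengths are found in \cite{Meyer}. Our use of an isolated accumulation point follows \cite{Ostrowski} and \cite[Lemma 4.10]{MS}. We are not aware of an earlier source for the two counterexamples or for a proof of (A4) with merely differentiable $v$.

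\subsection{Notation and definitions}
Vector inequalities are componentwise, $[y,z]$ is the segment from $y$ to $z$, and $N_\Omega$ is the normal cone of $\Omega$. We write $\Xi\in\partial v(y)$ if each row $\Xi_i$ of the matrix $\Xi$ is a subgradient of $v_i$ at $y$. Strict convexity always means strict convexity on $\Omega$; it is implied by strong convexity. We use two textbook facts.
\begin{itemize}
\item[(F1)] A convex function $\R^n\to\R$ is continuous, and its subgradients are bounded on bounded sets \cite[Corollary 10.1.1, Theorem 24.7]{Rock}.
\item[(F2)] For finitely many convex $h_j:\R^n\to\R$ and $c_j\geq0$, a point $y\in\Omega$ minimizes $\sum_jc_jh_j$ on $\Omega$ if and only if $0\in\sum_jc_j\partial h_j(y)+N_\Omega(y)$ \cite[Theorem 23.8]{Rock}.
\end{itemize}

\subsection{Optimality condition}
As in \cite{TD}, a \emph{KKT point} of \eqref{eq:P} is a pair $(x,\lambda)\in D\times\R^m_+$ such that
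\begin{equation}\label{eq:kkt}
0\in\partial f(x)+\sum_{i=1}^m\lambda_i[\partial u_i(x)-\partial v_i(x)]+N_\Omega(x),\qquad \lambda^Tg(x)=0.
\end{equation}
For fixed $x$, these multipliers $\lambda$ form a convex set. Indeed, all the sets in \eqref{eq:kkt} are convex, and $aC+bC=(a+b)C$ for a convex set $C$ and $a,b\geq0$.

Section~\ref{sec:alg} describes the algorithm and examines a step that makes no progress. Section~\ref{sec:conv} proves the convergence theorem, and Section~\ref{sec:ex} contains the counterexamples.

\section{The SCP algorithm and its stalled steps}\label{sec:alg}
Given $y\in\Omega$ and $\Xi\in\partial v(y)$, put $G(x):=u(x)-v(y)-\Xi(x-y)$. The components of $G$ are convex, and
\begin{equation}\label{eq:major}
g\leq G\ \text{ on }\R^n,\qquad g(y)=G(y).
\end{equation}
The subproblem at $y$ is $\min\{f(x): G(x)\leq0,\ x\in\Omega\}$. A pair $(z,\lambda)\in\Omega\times\R^m_+$ satisfies its KKT conditions if and only if
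\begin{equation}\label{eq:step}
G(z)\leq0\qquad\text{and}\qquad f(z)\leq f(x)+\lambda^TG(x)\quad\text{for all }x\in\Omega.
\end{equation}
This follows from (F2), since $x=z$ in \eqref{eq:step} gives $\lambda^TG(z)=0$. We then call $(y,\Xi,z,\lambda)$ a \emph{step}.

\medskip
\noindent\textsc{Algorithm 1} \cite{TD}. Choose $x^0\in\Omega$. For $k=0,1,\dots$, choose any $\Xi^k\in\partial v(x^k)$ and solve the subproblem at $x^k$ to obtain a step
\[
\sigma^k:=(x^k,\Xi^k,x^{k+1},\lambda^{k+1}).
\]

As in the convergence analysis of \cite{TD}, the subproblems are assumed to have solutions and multipliers, and the iteration runs indefinitely. The point $x^0$ need not be feasible.

We call a step $(y,\Xi,z,\lambda)$ \emph{stalled} if $y\in D$ and $f(z)=f(y)$.

\begin{lemma}\label{le:stalled}
Let $(y,\Xi,z,\lambda)$ be a stalled step.
\begin{itemize}
\item[(a)] The pair $(y,\lambda)$ is a KKT point of \eqref{eq:P}.
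\item[(b)] If $f$, or some $u_i$ with $\lambda_i>0$, is strictly convex, then $y=z$.
\item[(c)] If $g_i(z)=0$, then $G_i=g_i$ on $[y,z]$. If also $v_i$ is strictly convex, then $y=z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L:=f+\lambda^TG$. By \eqref{eq:step}, $L\geq f(z)$ on $\Omega$. At both $y$ and $z$ we have $f=f(z)$ and $G\leq0$. Hence both points minimize $L$ on $\Omega$, and $\lambda^Tg(y)=\lambda^TG(y)=0$. Now (F2) gives (a). In (b), $L$ is strictly convex and so has only one minimizer.

In (c), the function $G_i-g_i$ is $v_i$ minus an affine function. It is convex, nonnegative, zero at $y$ and at most zero at $z$. So it vanishes on $[y,z]$, and $v_i$ is affine there.
\eoproof
\end{proof}

\section{Global convergence of the SCP algorithm}\label{sec:conv}
An accumulation point of $\{\sigma^k\}$ will be called a \emph{limit step}.

\begin{lemma}\label{le:limit}
If $\{(x^k,\lambda^k)\}$ is bounded, then $\{\sigma^k\}$ is bounded and every limit step is a stalled step.
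\end{lemma}

\begin{proof}
Boundedness follows from (F1). Let $k\geq1$. By \eqref{eq:major} and \eqref{eq:step} we have $x^k\in D$, and so $x=x^k$ in \eqref{eq:step} gives $f(x^{k+1})\leq f(x^k)$. Thus the bounded sequence $\{f(x^k)\}$ converges, and every limit step $(y,\Xi,z,\lambda)$ has $y,z\in D$, $\lambda\geq0$ and $f(y)=f(z)$. For each fixed $x$, the inequalities \eqref{eq:step} and $v(x)\geq v(y)+\Xi(x-y)$ pass to the limit by continuity.
\eoproof
\end{proof}

\begin{theorem}\label{th:main}
Let Algorithm 1 generate a bounded sequence $\{(x^k,\lambda^k)\}$. Then all accumulation points of $\{(x^k,\lambda^{k+1})\}$ are KKT points of \eqref{eq:P}. Moreover:
\begin{itemize}
\item[(i)] If $f$ is strictly convex, then $\norm{x^{k+1}-x^k}\to0$ and all accumulation points of $\{(x^k,\lambda^k)\}$ are KKT points.
\item[(ii)] If $u_i$ is strictly convex, then $\lambda_i^{k+1}\norm{x^{k+1}-x^k}^2\to0$ and all accumulation points $(x^*,\lambda^*)$ of $\{(x^k,\lambda^k)\}$ with $\lambda_i^*>0$ are KKT points. If $v_i$ is strictly convex, then $\lambda_i^{k+1}\norm{x^k-x^{k-1}}^2\to0$.
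\item[(iii)] If \eqref{eq:P} has finitely many KKT points, then $\{(x^k,\lambda^k)\}$ converges to one of them in each of the following cases:
\begin{itemize}
\item[(C1)] $f$ is strictly convex;
\item[(C2)] $u_i$ or $v_i$ is strictly convex for some $i$ with $\limsup_k\lambda_i^k>0$;
\item[(C3)] $v$ is differentiable.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:limit}, every subsequence of $\{\sigma^k\}$ has a further subsequence tending to a stalled step $(y,\Xi,z,\lambda)$. Along it,
\[
(x^k,\lambda^{k+1})\to(y,\lambda),\qquad (x^{k+1},\lambda^{k+1})\to(z,\lambda),\qquad x^{k+1}-x^k\to z-y.
\]
By Lemma~\ref{le:stalled}(a), $(y,\lambda)$ is a KKT point. This proves the first assertion.

(i) By Lemma~\ref{le:stalled}(b), $z=y$ in every such limit, which gives both claims.

(ii) If $u_i$ is strictly convex, then $\lambda_i=0$ or $z=y$ by Lemma~\ref{le:stalled}(b), which gives both claims. If $v_i$ is strictly convex, refine the subsequence so that $\sigma^{k-1}$ also converges, to a step from some $w$ to $y$. Either $\lambda_i=0$, or $g_i(y)=0$ and then $w=y$ by Lemma~\ref{le:stalled}(c). In both cases $\lambda_i\norm{y-w}^2=0$.

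(iii) By the first assertion, $\{x^k\}$ has finitely many accumulation points. Each has exactly one multiplier, because its multipliers form a nonempty finite convex set. Fix an accumulation point $(y,\lambda)$ of $\{(x^k,\lambda^{k+1})\}$, with $\lambda_i>0$ in case (C2). It suffices to show $x^k\to y$, since the first assertion then forces $\lambda^k\to\lambda$.

Suppose not, and take a closed ball around $y$ that contains no other accumulation point. The iterates leave and enter this ball infinitely often. Hence there are limit steps
\[
(y,\Xi,z,\lambda)\ \text{ with }z\neq y\qquad\text{and}\qquad(w,\Xi',y,\lambda')\ \text{ with }w\neq y,
\]
where the first has the multiplier $\lambda$ by uniqueness. In case (C1), and in case (C2) for $u_i$, the first step contradicts Lemma~\ref{le:stalled}(b). In case (C2) for $v_i$, the second contradicts Lemma~\ref{le:stalled}(c), since $g_i(y)=0$.

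In case (C3), let $G$ belong to the second step. Whenever $\lambda_j>0$, Lemma~\ref{le:stalled}(c) shows that the nonnegative differentiable function $G_j-g_j$ vanishes on $[w,y]$, so $\Xi'_j$ is the gradient of $v_j$ all along $[w,y]$. By \eqref{eq:kkt} and (F2), $y$ therefore minimizes $f+\lambda^TG$ on $\Omega$, with value $f(y)$. On $[w,y]$, convexity gives $f\leq f(y)$ and $g\leq G\leq0$. So each $p\in[w,y]$ is feasible, is also a minimizer, and satisfies $\lambda^Tg(p)=\lambda^TG(p)=0$. By (F2), all the pairs $(p,\lambda)$ are KKT points, contrary to finiteness.
\eoproof
\end{proof}

\begin{remark}
The first assertion shows that every accumulation point of $\{x^k\}$ satisfies \eqref{eq:kkt} with some multiplier. Thus the point $x^*$ in (A3) is always stationary. Only its pairing with $\lambda^*$ can fail.
\end{remark}

\section{Counterexamples}\label{sec:ex}
The two examples below show that (A3) and (A4) need correction. They play no part in the proof of Theorem~\ref{th:main}. In both, $x=(s,t)\in\R^2$, the function $f$ is bounded below on $D$, the sequence $\{(x^k,\lambda^k)\}$ is bounded, and every subproblem has a Slater point.

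\subsection{Example 1: the KKT claim in (A3)}\label{ex:1}
Let $t_k:=(2/3)^k$ for $k\geq0$ and $J:=\{1,10,100,\dots\}$. Put $E_1:=\{t_k:k\in J\}$ and $E_2:=\{t_k:k\notin J\}$, and let $d_i(t)$ be the distance from $t$ to $E_i$. Take $\Omega=\R^2$ and
\[
f=3t^2,\qquad u_i=3t^2-3d_i(t)^2\quad(i=1,2),\qquad v_1=s^2+4t^2,\qquad v_2=4t^2.
\]
The functions $u_i=3\sup_{e\in E_i}(2et-e^2)$ are finite and convex, by a device of Asplund \cite{Asplund}, and $v_1$ is strongly convex. Define $x^k:=(s_k,t_k)$ and $\lambda^k$ by
\[
s_k:=\begin{cases}0&\text{if }k+1\in J,\\ 1&\text{if }k\in J,\\ s_{k-1}/2&\text{otherwise,}\end{cases}
\qquad
\lambda^k:=\begin{cases}(1,0)&\text{if }k\in J,\\ (0,1)&\text{otherwise.}\end{cases}
\]
We check that this is a run of Algorithm 1. With $\tau:=t_{k+1}$, the constraint functions of the subproblem at $x^k$ are
\begin{align*}
G_1(s,t)&=3(t-\tau)(t-3\tau)-3d_1(t)^2+s_k(s_k-2s),\\
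G_2(s,t)&=3(t-\tau)(t-3\tau)-3d_2(t)^2.
\end{align*}
Let $i$ be the index with $\tau\in E_i$. Then $\lambda^{k+1}$ is the $i$th unit vector, and $s_k=0$ if $i=1$. Since $d_i(t)\leq|t-\tau|$, we get
\[
f+G_i=3\tau^2+6(t-\tau)^2-3d_i(t)^2\geq3\tau^2=f(x^{k+1}),
\]
which is the second condition in \eqref{eq:step}. For the first, we have $G_2(x^{k+1})=-3d_2(\tau)^2\leq0$ and
\[
G_1(x^{k+1})=s_k(s_k-2s_{k+1})-3d_1(\tau)^2.
\]
The first term is zero unless $k+2=10j$ with $j\in J$. In that case $s_{k+1}=0$ and $d_1(\tau)=\tau/3$. Also $s_k=2^{2-9j}\leq2^{-1-6j}<\tau/2$, because $(2/3)^{10}>2^{-6}$. Hence $G_1(x^{k+1})<\tau^2/4-\tau^2/3<0$.

Along $k\in J$, the pairs $(x^k,\lambda^k)$ tend to $x^*=(1,0)$, $\lambda^*=(1,0)$. Here $\lambda_1^*>0$ and $g_1(x^*)=-1$, so $(x^*,\lambda^*)$ is not a KKT point.

\subsection{Example 2: assertion (A4) on its own}\label{ex:2}
It is known that DC iterations can oscillate within a continuum of critical points \cite[Example 2]{Niu}. The following run oscillates between isolated ones. Take
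\[
\Omega=[0,1]\times\R,\qquad f=t,\qquad u_1=u_2=-t,\qquad v_1=|s|,\qquad v_2=|s-1|.
\]
The $t$-component of \eqref{eq:kkt} gives $\lambda_1+\lambda_2=1$, so some constraint is active. If $0<s<1$, the $s$-component gives $\lambda_1=\lambda_2$, so both are active. At $s=0$ only the first can be active, and at $s=1$ only the second. Thus there are exactly three KKT points $(x,\lambda)$:
\[
\big((0,0),(1,0)\big),\qquad\big((1,0),(0,1)\big),\qquad\big((\tfrac12,-\tfrac12),(\tfrac12,\tfrac12)\big).
\]
At $x=(0,0)$, choose the subgradient $0$ for $v_1$. Then $G=(-t,\,s-1-t)$, and \eqref{eq:step} holds with $z=(1,0)$ and $\lambda=(1,0)$. At $x=(1,0)$, choose the subgradient $0$ for $v_2$. Then $G=(-s-t,\,-t)$, and \eqref{eq:step} holds with $z=(0,0)$ and $\lambda=(0,1)$. So Algorithm 1 can alternate between these two points forever.

The cycle survives, with $\lambda_3=0$ and still three KKT points, if we add the constraint given by $u_3=\norm{x}^2-2$ and $v_3=\norm{x}^2$. Hence the condition $\limsup_k\lambda_i^k>0$ cannot be dropped from (C2), even when $u_i$ and $v_i$ are both strongly convex.

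\section{Conclusion}
Global convergence of SCP with DC constraints rests on two observations: limits of steps are stalled steps, and a stalled step starts at a KKT point. Strict convexity serves only to show that the two ends of such a step coincide. This proves the theorem of \cite{TD} under weaker hypotheses, apart from the two assertions refuted in Section~\ref{sec:ex}, which hold in the corrected forms of Theorem~\ref{th:main}.

\end{document}
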